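# Fundamental Limits of Wireless Human-Machine Collaboration with Hidden Control Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless human-machine collaboration (WHMC), a fast machine and a slow human operator control one plant over lossy links. The human acts on an old measurement, and the machine does not know when the human will act. Existing analysis offers a sufficient stability condition for given policies. We determine exactly when stabilizing policies exist. Consider a linear plant shared by any number of humans and machines, with private Markov timing, no acknowledgment of commands, and no links between agents. We prove that it is mean-square stabilizable by some causal policy if and only if a single index is below one. Linear matrix inequalities approximate this index from both sides with an explicit error. Linear policies cannot always reach the limit, but a policy that writes the delivery history into the plant state can. For one machine and one human with retransmissions and a hidden Markov lag, the condition reduces to explicit Riccati inequalities. For fully actuated plants with periodic timing, it has a closed form, in which the success odds of overlapping control loops add.

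## I. Introduction

Industry 5.0 envisions remote operators and automatic controllers working on the same physical process over wireless networks. Pang, Liu, Niyato, Quevedo, Vucetic and Li [1] introduced a basic model of such a system. A machine loop attempts one command in every slot. A human loop receives a measurement through hybrid automatic repeat request (HARQ), responds after a Markov lag, and sends one command. Either command may be lost.

The two agents can interfere with each other. While the human is deciding, the machine may remove the very error that the human is about to correct. The human's command then becomes a disturbance. The machine could leave the error alone, but it knows neither when that command will be sent nor whether it will arrive. Each agent thus lacks information that the other has. We ask which plants can be stabilized under these conditions, whatever policies the agents use.

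### A. Related Work

*1) Stability of WHMC:* The condition in [1] assumes four one-step Lyapunov gains, one for each combination of open and closed loops. It does not say which gains are attainable with old measurements, and it has no converse. A recent overview lists the characterization of the fundamental limits of WHMC as an open challenge [2, Sec. V-B].

*2) Control over lossy links:* For one controller, exact conditions are known under packet loss and fading [3]–[5], and under loss with a constant delay [6]. Li, Lu and Su [7] treat one time-invariant linear controller with independent random delays. Ranade and Sahai [8] find the limit over all policies for a scalar plant with a random actuator gain. The standard Markov jump criteria [9] require the controller to observe the mode. Lamperski [10] analyzes given closed loops driven by asynchronous random clocks.

*3) Decentralized control:* The closest exact results for several controllers are those of Ouyang, Asghari and Nayyar [11] and Liang and Xu [12]. There, a local controller knows everything that the remote controller knows. This fails in WHMC. Without suitably nested information [13], linear policies need not be optimal [14]. Our Riccati analysis adapts the decomposition of the state into orthogonal components that is used for fixed delays in [15].

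*4) Signaling through the plant:* Controllers can communicate by quantizing the state [14], [16]. Sahai and Mitter [17] use the plant to feed channel outputs back to an encoder. We build on this idea. In our setting, several agents must write into the state without seeing each other's recent commands, and a reader must recover all their messages from one noisy sample.

### B. Motivation

A limit that holds over all policies needs no model of human behavior. If it is violated, no training of the operator and no redesign of the machine can help. This leads to three questions.

1. What is the necessary and sufficient condition for a WHMC system to be stabilizable?
2. Can it be computed from the plant, the channel statistics and the lag dynamics?
3. How much does collaboration gain over either agent alone?

### C. Contributions

1. **Exact stabilizability condition.** Theorem 1 gives a necessary and sufficient condition for any number of agents, over all causal policies. It includes upper and lower bounds from linear matrix inequalities (LMIs), with an explicit gap that vanishes. Proposition 2 shows that linear policies can have a strictly smaller region.
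2. **Solution for a hidden Markov lag.** For the architecture of [1], Theorem 2 expresses the condition through Riccati inequalities. A system of $O(\log(1/\epsilon))$ LMIs locates the boundary to relative accuracy $\epsilon$.
3. **A law of collaboration.** For fully actuated plants, Theorem 3 reduces the links and lags to one number and evaluates it for every periodic schedule. Proposition 1 shows that, in the dual-loop system with delivery records, this number is also the exact limit for a class of nonlinear plants.

**Outline.** Section II gives the model, Section III the main results, and Section IV examples. Section V concludes. Full proofs are in the appendices.

**Notations.** We write $|x|_P^2=x^\top Px$. The spectral radius is $\rho(\cdot)$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order.

## II. WHMC System

### A. Control System Dynamics

Agents $a=1,\dots,m$, each a human or a machine, control the plant
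$$x(t+1)=Ax(t)+\sum_{a=1}^m \xi_a(t)B_au_a(t)+w(t). \tag{1}$$
Here $u_a(t)$ is a command, and $\xi_a(t)\in\{0,1\}$ indicates its delivery. The matrix $A$ is invertible, as it is for a sampled continuous-time plant. Each $B_a$ has full column rank. The disturbances $w(t)$ are i.i.d. with mean zero and covariance $\Sigma\succ0$, and $\mathbb E|x(0)|^2<\infty$.

### B. Wireless Control Loops

The timing of agent $a$ is described by its *phase* $\theta_a(t)$. This is an irreducible finite Markov chain, started at $\theta_a^0$ and observed only by agent $a$. Each phase is idle or active, and each active phase specifies an age $d\in\{0,\dots,D-1\}$.

In an active slot $t$, the agent uses a sample $x(s)+v_a(t)$ taken at time $s=s_a(t)=t-d$, and sends one command. The sample times of each agent are nondecreasing, and $x(s)=0$ for $s<0$. The measurement noises $v_a(t)$ are i.i.d. in time with finite second moment, and may be zero.

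The downlink outcomes $\zeta_a(t)\in\{0,1\}$ are i.i.d. in time, with loss probability $p_a\in(0,1)$. We have $\xi_a(t)=\zeta_a(t)$ in active slots. In idle slots, $\xi_a(t)=0$ and $u_a(t)=0$. The initial state and all the phase, loss and noise processes are mutually independent.

The architecture of [1], which we call the *dual-loop system*, is the following instance.

*1) Machine control loop:* The phase is the i.i.d. outcome of the uplink. After a successful uplink, the machine is active with age zero. Let $\bar p_M\in(0,1)$ be the probability that the uplink or the downlink fails.

*2) Human control loop:* A sample is sent up to $N$ times, one slot per attempt, and is then replaced by a new sample. It remains undecoded after $k$ attempts with probability $\varepsilon_k$. These probabilities describe any of the HARQ schemes in [1]. After decoding, the human spends a lag $j\in\mathcal S$, where $\mathcal S$ is a finite set of positive integers. Successive lags follow an irreducible transition matrix $M$. One active slot follows, with loss probability $\bar p_H\in(0,1)$, and then the next loop begins. The phase consists of the attempt count, the latest lag and the position in the loop. We may take $D=N+\max\mathcal S+1$.

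In both loops, a command acts in the slot of its delivery. In [1] the human command acts one slot later. That variant is also an instance of the general model, so Theorems 1 and 3 cover it.

### C. Control Algorithms

A *policy* makes each command a Borel function of the time, the sender's own phases and samples so far, and a shared random seed that is independent of everything else. Commands are not acknowledged, and the agents have no link to each other.

**Definition 1.** The system is *stabilizable* if some policy gives $\sup_t\mathbb E|x(t)|^2<\infty$.

## III. Stabilizability Analysis

### A. Stochastic Control Loop Analysis

We compare the system with a noiseless benchmark in which the agents know more.

*1) Logs and records:* A command of agent $a$ delivered in slot $t$ creates the *entry* $(a,t,\theta_a(0),\dots,\theta_a(t))$. The *log* $\mathcal L(s)$ is the set of entries created in slots before $s$. The *record* of an active agent is
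$$\mathcal I_a(t)=\big(\theta_a(0),\dots,\theta_a(t);\ \mathcal L(s_a(t))\big).$$
Records take finitely many values, and their law does not depend on the policy. They are not nested across agents.

A *record policy* $F$ assigns a matrix to each record and sends $u_a(t)=F(\mathcal I_a(t))x(0)$. Without noise, $x(t)=\Phi(t)x(0)$, where
$$\Phi(t+1)=A\Phi(t)+\sum_a\xi_a(t)B_aF(\mathcal I_a(t)),\qquad \Phi(0)=I. \tag{2}$$
The matrix $\Phi(t)$ is a function of $\mathcal L(t)$ and is affine in $F$. Hence
$$\beta_K=\min_F\mathbb E\|\Phi(K)\|_F^2,\qquad V_K=\min_F\sum_{t=0}^K\mathbb E\|\Phi(t)\|_F^2$$
are values of finite least-squares problems. A policy is *silent* in a slot if all its commands there are zero.

*2) Hidden initial phases:* Let $\Theta_a$ be the cyclic class of $\theta_a^0$, which is the whole phase space if the chain is aperiodic. Put $\Theta=\prod_a\Theta_a$. Fix a common multiple $R\ge D$ of the periods, so large that any two phases in each $\Theta_a$ are joined by an $R$-step path. Fix such paths, let $\delta_a>0$ be their smallest probability, and set
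$$c=\prod_a\big(\delta_a\,p_a^{R}\big)^{-1}.$$
This constant does not depend on the plant. It bounds the price of not knowing the other agents' phases.

**Lemma 1.** *For every record policy $F$ there is a record policy $F'$ that is silent in the first $R$ slots, ignores the entries from those slots, and satisfies*
$$\mathbb E_\vartheta[\Phi'(t)^\top P\Phi'(t)]\preceq c\,\mathbb E_{\theta^0}[\Phi(t)^\top P\Phi(t)]$$
*for all initial phases $\vartheta\in\Theta$, all $t$ and all $P\succeq0$. In particular, $\beta_K$ and $V_K$ change by a factor of at most $c$ if $\theta(0)$ is drawn from any law on $\Theta$.*

*Proof.* See Appendix A. ∎

*3) Contraction over a block:* Let $K$ be a positive multiple of $R$. Define $\varrho_K$ as the infimum of the numbers $\lambda$ such that
$$\mathbb E[\Phi(K)^\top P\Phi(K)]\preceq\lambda P \tag{3}$$
for some $P\succ0$ and some record policy that is silent in the last $R$ slots. For fixed $\lambda$, the substitution $Z=P^{-1}$, $W=FZ$ and a Schur complement [18] turn (3) into an LMI.

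### B. Stabilizability Condition of WHMC

*1) General condition:* Our main result is the following.

**Theorem 1.** *The limit $r=\lim_{t\to\infty}\beta_t^{1/t}$ exists, and for every positive multiple $K$ of $R$,*
$$(\varrho_K/c)^{1/K}\le r\le(c\,\varrho_K)^{1/K}. \tag{4}$$
*The following are equivalent:*

*(i) the system is stabilizable;*

*(ii) $r<1$;*

*(iii) $\sup_KV_K<\infty$;*

*(iv) $c\,\varrho_K<1$ for some positive multiple $K$ of $R$.*

*Proof (main ideas).* For necessity, we correlate the state with one past disturbance. This extracts a record policy from any nonlinear policy. For sufficiency, we assign a prime to each possible entry. The agents round their commands so that an integer read from the state is divisible by exactly the primes of the delivered entries. Rounding adds a bounded disturbance, and reading errors can be made rare. See Appendix B. ∎

The necessity proof remains valid if every agent is told its record and all past disturbances. So the region would not grow even if sensor packets carried acknowledgments and everything known to the senders of delivered commands.

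Replacing $A$ by $\lambda A$, with $\lambda>0$, multiplies $r$ by $\lambda^2$, as one sees by scaling the commands of slot $t$ by $\lambda^{t+1}$. Thus $r^{-1/2}$ is the exact margin by which $A$ may be scaled.

*2) The dual-loop system:* The size of (3) can grow exponentially in $K$. For the dual-loop system there is a much smaller test. Assume $1>\varepsilon_1>\dots>\varepsilon_N>0$, which makes the human's phase chain aperiodic.

As in [1], a *cycle* runs between two deliveries of human commands. Consider a cycle that starts at time $0$, after a loop with lag $i$. Let $L$ be its length, and let $S$ and $J$ be the sample time and the lag of the command that ends it. Define
$$h_{i,t}(e,j)=\mathbb P_i[L=t+1,\ L-S=e,\ J=j\mid L>t],\qquad \bar h_{i,t}=\mathbb P_i[L>t+1\mid L>t],$$
where $1\le e\le D$. Appendix C computes these numbers from $M$, the $\varepsilon_k$ and $\bar p_H$.

Put $\sigma^2=\bar p_M/(1-\bar p_M)$, and define one Riccati map for each agent by
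$$x^\top\mathcal H(P)x=\min_u|x+B_Hu|_P^2,$$
$$x^\top\mathcal G(Y,Y')x=\min_g\big(|Ax+B_Mg|_Y^2+\sigma^2|B_Mg|_{Y'}^2\big).$$
Consider families $X=(X_{i,t,d})$ of positive semidefinite matrices. The indices are the last lag $i\in\mathcal S$, the elapsed time $t\ge0$, and the age $d\in\{0,\dots,D\}$ of a component of the state. With $d^+=\min(d+1,D)$, set
$$Y_{i,t,d}=\bar h_{i,t}X_{i,t+1,d}+\sum_j\Big[\sum_{e\le d}h_{i,t}(e,j)\,\mathcal H(X_{j,0,D})+\sum_{e>d}h_{i,t}(e,j)\,X_{j,0,D}\Big], \tag{5}$$
$$\mathcal R(X)_{i,t,d}=I+\mathcal G(Y_{i,t,d^+},Y_{i,t,0}). \tag{6}$$
In (5), the human corrects only those components that are old enough to appear in the human's sample.

Let $\mathcal R_l$ be the same map restricted to $t\le l$, with $X_{i,l+1,d}$ read as $X_{i,l,d}$. Let $\alpha_l\ge1$ be the least number such that, for all $t\ge l$, every $h_{i,t}(e,j)$ and $\bar h_{i,t}$ is within a factor $\alpha_l$ of its value at $t=l$.

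**Theorem 2.** *The dual-loop system is stabilizable if and only if some family satisfies $X\succeq\mathcal R(X)$. Moreover, $\alpha_l\to1$ geometrically, and the finite system $X\succeq\mathcal R_l(X)$ is equivalent to $|\mathcal S|(l+1)(D+1)$ LMIs. When $\alpha_l<\infty$:*

*(i) if the finite system is feasible with $\sqrt{\alpha_l}\,A$ in place of $A$, then the system is stabilizable;*

*(ii) if the system is stabilizable, then the finite system is feasible with $A/\sqrt{\alpha_l}$ in place of $A$.*

*Proof (main ideas).* A lost human command has no effect. Within a cycle, the machine therefore faces a problem of its own, with a terminal penalty for what the human cannot predict. Splitting the state by age solves this problem exactly. See Appendix C. ∎

*3) Fully actuated plants:* Call the timing *periodic* if each agent either has a deterministic periodic phase or is a machine as in Section II-B. Each scheduled attempt is then a *loop* $k$, with sample time $s_k$, slot $t_k$ and loss probability $p_k$. A machine has one loop in every slot, with $s_k=t_k$ and $p_k=\bar p_M$. The *success odds* of loop $k$ are $\eta_k=(1-p_k)/p_k$.

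**Theorem 3.** *Suppose that every $B_a$ is invertible. There is a number $\Gamma$, depending only on the timing and the losses, such that the system is stabilizable if and only if $\rho(A)^2<\Gamma$. For periodic timing, $\Gamma=\lim_t z_t^{1/t}$, where*
$$z_{t+1}=z_t+\sum_{k:\,t_k=t}\eta_k\,z_{s_k}\quad(t\ge0),\qquad z_t=1\quad(t\le0). \tag{7}$$

*Proof.* See Appendix D. ∎

Equivalently, $z_t$ is the sum of $\prod_{k\in C}\eta_k$ over all sets $C$ of loops in slots before $t$ whose intervals $[s_k,t_k]$ are pairwise disjoint.

*4) Special cases:* Two instances of (7) are especially simple.

**Constant lag.** Let the human uplink be error-free and the lag constant, so that a human loop lasts $T$ slots. By (7), each period multiplies $z_t$ by $\bar p_M^{-T}+\bar p_H^{-1}-1$. The exact condition is
$$\rho(A)^{2T}<\frac1{\bar p_M^{\,T}}+\frac1{\bar p_H}-1. \tag{8}$$

**Constant delays.** Let each agent $a$ act in every slot, with age $d_a$. Then $\Gamma$ is the root above one of $\Gamma-1=\sum_a\eta_a\Gamma^{-d_a}$. The exact condition is
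$$\rho(A)^2-1<\sum_a\frac{1-p_a}{p_a}\,\rho(A)^{-2d_a}.$$
For one agent and a scalar plant, this is the known threshold of [6].

*5) Nonlinear plants:* The number $\Gamma$ also governs stability in the summed-cost sense of [1].

**Proposition 1.** *Consider the dual-loop timing of Theorem 2 and the noiseless plant*
$$x(t+1)=f(x(t))+\xi_M(t)u_M(t)+\xi_H(t)u_H(t),$$
*where $f(0)=0$ and $f$ is $\lambda$-Lipschitz, $\lambda>0$. Let the agents know $f$, $x(0)$ and their records. If $\lambda^2<\Gamma$, some policy gives $\sum_t\mathbb E|x(t)|^2<\infty$. If $\lambda^2\ge\Gamma$, no policy does so for $f(x)=\lambda x$ and $x(0)\ne0$.*

*Proof.* See Appendix E. ∎

## IV. Examples

### A. The Gain from Collaboration

In a fully actuated plant, either agent alone can cancel an error with one delivered command. One might expect the team to fail only when all its commands are lost. This would put the product $\bar p_M^{-T}\bar p_H^{-1}$ on the right of (8). The true value is less than twice that of the better agent.

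Take $T=3$, $\bar p_M=1/2$ and $\bar p_H=1/8$. Each agent alone tolerates $\rho(A)^6<8$. The team tolerates $\rho(A)^6<15$, whereas the product is $64$.

### B. Linear Policies Are Not Enough

Call a policy *linear* if each command is linear in the sender's samples, with coefficients that may depend on the time, the sender's phases and the seed.

**Proposition 2.** *Some scalar system with two agents and periodic timing is stabilizable, but not by any linear policy.*

*Proof.* See Appendix F. ∎

### C. Correlated Lags

Theorem 2 keeps separate matrices for each lag state. The proof in [1] instead multiplies averages over successive cycles. For correlated lags, this need not bound the cost for which the gains were assumed.

Take error-free links, $\mathcal S=\{5,25\}$, and probability $0.9$ of repeating a lag. Let a scalar state be multiplied by $0.1$ when a human command acts, and by $1.1$ otherwise. For the cost $|x|$, the left side of the condition in [1] is $0.1(1.1^7+1.1^{27})/2<0.76$. Yet $0.9\cdot0.1\cdot1.1^{26}>1.07$, so runs of slow responses make $\mathbb E|x(t)|$ unbounded.

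## V. Conclusions

We have characterized the linear plants that a team of humans and machines can stabilize over lossy links when each agent's timing is private. The condition is computable in general, takes Riccati form for the dual-loop system, and has a closed form for periodic, fully actuated teams.

The converse applies to every human control policy. The matching policy needs a shared seed and a terminal that performs the rounding, and it is designed for stability rather than low cost. Agents that measure only part of the state, and downlink losses that are correlated in time, are not covered.

## Appendix A: Proof of Lemma 1

For $\vartheta'\in\Theta_a$, let $\pi_a(\vartheta')$ be the fixed path from $\theta_a^0$ to $\vartheta'$. From slot $R$ on, $F'$ edits the record and then applies $F$. It deletes the entries from slots before $R$. In every phase path that remains, it replaces $\theta_b(0),\dots,\theta_b(R)$ by $\pi_b(\theta_b(R))$.

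Condition on $\theta(R)$. Then $\Phi'$ has the law of $\Phi$ conditioned on the following event: the phases follow the fixed paths to $\theta(R)$, and $\zeta_a(t)=0$ for all $a$ and $t<R$. This event has probability at least $1/c$, which proves the inequality.

It follows that the optimal cost under any initial law on $\Theta$ is at most $c$ times the optimal cost from $\theta^0$. It is also at least the smallest optimal cost from a single $\vartheta\in\Theta$. Exchanging the roles of $\vartheta$ and $\theta^0$ gives the lower bound. ∎

## Appendix B: Proof of Theorem 1

A *history up to $k$* consists of the phases through time $k$ and the downlink outcomes before $k$. We use two facts that follow from the definition of a record.

- **(F1)** Given a history up to $k$, the record in slot $k+t$ is a function of the record in slot $t$ of the system restarted at $k$.
- **(F2)** A record whose sample time is at least $k$ determines $\mathcal L(k)$ and the restarted record. This applies to all slots from $k+R$ on, since $R\ge D$.

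**Step 1: Upper bound.** Suppose that (3) holds. Apply the policy $F'$ of Lemma 1 in consecutive blocks of $K$ slots, each time to the state at the start of the block. By (F2) this is a record policy. Each block starts in $\Theta$ and multiplies $\mathbb E|x|_P^2$ by at most $c\lambda$. The gain within a block is bounded. Hence
$$\limsup_t\beta_t^{1/t}\le(c\varrho_K)^{1/K}.$$

**Step 2: Lower bound.** For fixed $x(0)$, minimize a quadratic cost over commands that are arbitrary functions of the records. This least-squares problem has a minimizer that is linear in $x(0)$. So its value is a quadratic form, attained by one record policy.

Let $\Pi_t$ be this form for the cost $\mathbb E|x(t)|^2$, so that $\beta_t=\operatorname{tr}\Pi_t$. Let $\mathcal T(P)$ be the form for the cost $\mathbb E|x(K)|_P^2$, over policies silent in the last $R$ slots. The map $\mathcal T$ is monotone and positively homogeneous. It preserves positive definiteness, because $A$ is invertible and all commands may be lost. For the same reason, $\beta_t>0$.

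Take any policy. Given a history up to $K-R$, with probability at least $1/c$ all commands in the next $R$ slots are lost and $\theta(K)=\theta^0$. On this event $x(K)=A^Rx(K-R)$. By (F1), the conditional mean of $|x(K+kK)|^2$ is then at least $|x(K)|^2_{\Pi_{kK}}$. Therefore
$$\Pi_{(k+1)K}\succeq c^{-1}\mathcal T(\Pi_{kK}). \tag{9}$$

Let $\mathcal C$ be the set of positive definite pairs $(Z,Z')$ with $\mathcal T(Z'^{-1})\preceq Z^{-1}$. Membership means that, for some admissible $F$,
$$\mathbb E\big[(\Phi(K)Z)^\top Z'^{-1}(\Phi(K)Z)\big]\preceq Z.$$
Each value of $\Phi(K)Z$ is linear in $(Z,W)$, where $W=FZ$. By a Schur complement, this is a homogeneous LMI in $(Z,Z',W)$. So $\mathcal C$ is closed under addition.

Fix $j\ge1$ and put $\mu=\beta_{jK}^{1/j}$. Define $P_0=I$, $P_{k+1}=\mathcal T(P_k)/(c\mu)$ and $Z_k=P_k^{-1}$. By (9), $P_j\preceq\mu^{-j}\Pi_{jK}\preceq I$, so $Z_j\succeq Z_0$. Each pair $(Z_{k+1}/(c\mu),Z_k)$ lies in $\mathcal C$. Add these pairs for $0\le k<j$, and write $Z=\sum_{k<j}Z_k$. We obtain
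$$\mathcal T(Z^{-1})\preceq c\mu\,(Z+Z_j-Z_0)^{-1}\preceq c\mu\,Z^{-1}.$$
Thus $\varrho_K\le c\mu$, that is,
$$\beta_{jK}\ge(\varrho_K/c)^j. \tag{10}$$

Staying silent for one slot shows that $\beta_{t+1}\le\|A\|^2\beta_t$. Hence (10) gives $\liminf_t\beta_t^{1/t}\ge(\varrho_K/c)^{1/K}$. The upper and lower bounds differ by the factor $c^{2/K}$, which tends to one. So $r$ exists and (4) holds.

By (4), (ii) and (iv) are equivalent. If (iii) holds, then $\sum_{t\le K}\beta_t\le V_K$ gives $\beta_t\to0$, and (10) with $j=1$ gives (iv).

**Step 3: (i) implies (iii).** Fix a stabilizing policy. Let $\omega$ collect all phases and downlink outcomes. Let $\mathcal W$ collect $x(0)$, the noises and the seed, so that $\mathcal W$ is independent of $\omega$.

A log determines all earlier logs and the record behind each of its entries. By induction on $t$, the state $x(t)$ is a function of $(\mathcal L(t),\mathcal W)$, and the command $u_a(t)$ is a function of $(\mathcal I_a(t),\mathcal W)$.

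Each $u_a(t)$ is square integrable. Indeed, the event that only $\zeta_a(t)$ equals one in slot $t$ has positive probability and is independent of $u_a(t)$. On it, $B_au_a(t)=x(t+1)-Ax(t)-w(t)$.

For $1\le k\le t$, define
$$\Psi_k(t)=\mathbb E[x(t)w(k-1)^\top\mid\omega]\,\Sigma^{-1},\qquad F_a^k(t)=\mathbb E[u_a(t)w(k-1)^\top\mid\omega]\,\Sigma^{-1}.$$
Then $F_a^k(t)$ is a function of $\mathcal I_a(t)$ alone. By causality, $\Psi_k(k)=I$. By (1), $\Psi_k$ obeys the recursion (2) for $t\ge k$, with gains $F_a^k(t)$. Bessel's inequality, applied given $\omega$, yields
$$\sum_{k=1}^t\mathbb E\|\Psi_k(t)\|_F^2\le C:=\frac{\sup_s\mathbb E|x(s)|^2}{\lambda_{\min}(\Sigma)}.$$

Fix any $K\ge1$ and sum this over $t\le KR+K$. Some $k\in\{R,2R,\dots,KR\}$ must satisfy
$$\sum_{t=k}^{k+K}\mathbb E\|\Psi_k(t)\|_F^2\le C(R+1).$$
We have $\mathbb P[\theta(k)=\theta^0]\ge1/c$. So some history up to $k$ ends at $\theta^0$ and gives this sum a conditional value of at most $cC(R+1)$. Given that history, (F1) shows that the gains $F_a^k$ form a record policy for the restarted system. Hence $V_K\le cC(R+1)$ for every $K$.

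**Step 4: (iv) implies (i).** By Lemma 1, there are $P\succ0$, $\kappa<1$ and a record policy $F$ with
$$\mathbb E_\vartheta[\Phi(K)^\top P\Phi(K)]\preceq\kappa^2P\quad\text{for all }\vartheta\in\Theta. \tag{11}$$
This policy is silent before slot $R$. It uses only the part $\mathcal L^+(s)$ of the log created from slot $R$ on, so $\Phi(s)$ is a function of $\mathcal L^+(s)$.

We may assume that every possible value of $\Phi(s)$, $s\le K$, is invertible. To see this, multiply $F$ by a scalar. Each of the finitely many determinants is a polynomial in that scalar, and is nonzero at zero. A scalar close to one avoids all roots and preserves (11) with a slightly larger $\kappa<1$.

Let $b_a$ be the first column of $B_a$. Choose a vector $\ell$ with $\ell^\top A^{-t-1}b_a\ne0$ for all $a$ and $t<K$. Assign distinct primes $q_e$ to the finitely many possible entries $e$ from slots $R,\dots,K-1$. Let $Q=\prod_eq_e$, and let $\Delta>0$.

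*The policy.* It runs in blocks of $K$ slots, with time counted from the start of the block. For each block, the seed supplies a fresh number $U$, uniform on $[0,Q)$. Commands before slot $R$ are zero. An agent $a$ that is active in slot $t\ge R$, with sample $y=x(s)+v_a(t)$, does the following.

1. It reads the integer $\nu=\lfloor\ell^\top A^{-s}y/\Delta+U\rfloor$ and forms $\hat{\mathcal L}=\{e:\ q_e\text{ divides }\nu\}$.
2. It computes $\bar u=F\,\Phi(s)^{-1}y$, evaluating $F$ and $\Phi(s)$ with $\hat{\mathcal L}$ in place of $\mathcal L^+(s)$. If this does not give a possible record, it takes $\bar u=0$.
3. Let $e$ be the entry that its command would create. The agent changes the first coordinate of $\bar u$ to obtain a command $u$ for which $g_e=\ell^\top A^{-t-1}B_au/\Delta$ is an integer and
$$g_e\equiv-\nu\pmod{q_e},\qquad g_e\equiv0\pmod{q_{e'}}\quad\text{for }e'\ne e.$$

By the Chinese remainder theorem, a change of at most $Q\Delta/|\ell^\top A^{-t-1}b_a|$ suffices. The agent uses the smallest nonnegative one.

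*Correct reading.* Put $\Xi=\sum_{t<K}\big(|w(t)|+\sum_a|v_a(t)|\big)$ and $\psi=\ell^\top x(0)/\Delta+U$. By (1), the number inside the floor equals
$$\psi+\sum_{e\in\mathcal L^+(s)}g_e$$
up to an error of at most $C_0\Xi/\Delta$. The constants $C_0,C_1,C_2$ in this step do not depend on the primes or on $\Delta$.

Let $\mathcal A$ be the event that $\psi$ is farther than $C_0\Xi/\Delta$ from every integer and that no $q_e$ divides $\nu_0=\lfloor\psi\rfloor$. Given the past and the noises, $\psi$ is uniform modulo $Q$. So, given the past, $\mathcal A$ fails with probability at most
$$\epsilon=\sum_e\frac1{q_e}+\frac{2C_0\,\mathbb E\,\Xi}{\Delta}.$$

On $\mathcal A$, every reading equals $\nu_0+\sum_{e\in\mathcal L^+(s)}g_e$. Consider it modulo $q_e$. If $e\notin\mathcal L^+(s)$, it is congruent to $\nu_0$, which is nonzero. This applies in particular to the reading made by the sender of $e$, so $g_e\equiv-\nu_0$. If $e\in\mathcal L^+(s)$, the reading is therefore congruent to zero. Thus $\hat{\mathcal L}=\mathcal L^+(s)$ throughout the block.

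*Stability.* On $\mathcal A$, induction on $t$ bounds $|x(t)-\Phi(t)x(0)|$ by a constant times $Q\Delta+\Xi$. On every outcome, $|u|$ is at most a constant times $|y|+Q\Delta$, because only finitely many gains are used. Together, these give
$$|x(t)-\Phi(t)x(0)|\le C_1\big(\mathbf 1_{\mathcal A^c}|x(0)|+Q\Delta+\Xi\big),\qquad t\le K. \tag{12}$$
By (11), (12) and Minkowski's inequality,
$$\big(\mathbb E|x(K)|_P^2\big)^{1/2}\le(\kappa+C_2\sqrt\epsilon)\big(\mathbb E|x(0)|_P^2\big)^{1/2}+C',$$
where $C'$ is finite and the same in every block. Take the primes and $\Delta$ so large that $\kappa+C_2\sqrt\epsilon<1$. The second moment is then bounded at the block boundaries, and by (12) at all times. ∎

## Appendix C: Proof of Theorem 2

**Step 1: The finite-horizon value.** Let $X^{(0)}=I$ and $X^{(k+1)}=\mathcal R(X^{(k)})$. Start the benchmark at the beginning of a cycle with last lag $i$, and with a random first uplink outcome for the machine. We claim that
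$$\min\sum_{t=0}^K\mathbb E|x(t)|^2=x(0)^\top X^{(K)}_{i,0,D}\,x(0). \tag{13}$$

We use induction on $K$, the case $K=0$ being clear. Suppose $L\le K$, and condition on all that happens in slots before $L$. By (F1) and the induction hypothesis, the cost from time $L$ on is at least $|x(L)|_P^2$, where $P=X^{(K-L)}_{J,0,D}$. Equality is attainable, because all later samples are taken at times at least $L$, so later records determine $L$, $J$ and $x(L)$. It remains to optimize the first cycle.

Let $\mathcal F_t$ be generated by the machine's link outcomes before slot $t$. Write $\mathbb E_t$ for conditioning on $\mathcal F_t$, with $\mathbb E_t=\mathbb E$ for $t\le0$. Before time $L$, the machine's record has no human entry. The command that it would send if active in slot $t$ is thus $\mathcal F_t$-measurable. Write it as $g(t)/(1-\bar p_M)$, and define $y(0)=x(0)$ and
$$y(t+1)=Ay(t)+B_Mg(t)+\gamma(t)B_Mg(t),\qquad\gamma(t)=\frac{\xi_M(t)}{1-\bar p_M}-1.$$
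The variable $\gamma(t)$ is independent of $\mathcal F_t$, with mean zero and variance $\sigma^2$. The process $y$ is independent of the human loop. We have $x(t)=y(t)$ for $t<L$, and $x(L)=y(L)+B_Hu_H$.

Split $y(t)$ into the uncorrelated components
$$y_d(t)=\mathbb E_{t-d}\,y(t)-\mathbb E_{t-d-1}\,y(t)\quad(0\le d<D),\qquad y_D(t)=\mathbb E_{t-D}\,y(t),$$
and split $g(t)$ in the same way.

Fix the history of the human loop, and put $e=L-S$. The command $u_H$ is then $\mathcal F_S$-measurable, and $\mathbb E_S\,y(L)=\sum_{d\ge e}y_d(L)$. Hence the least value of $\mathbb E|x(L)|_P^2$ is
$$\sum_{d\ge e}\mathbb E|y_d(L)|^2_{\mathcal H(P)}+\sum_{d<e}\mathbb E|y_d(L)|_P^2. \tag{14}$$

Next, $y_0(t+1)=\gamma(t)B_Mg(t)$. For $d'\ge1$, the component $y_{d'}(t+1)$ is the sum of the uncorrelated terms $Ay_d(t)+B_Mg_d(t)$ with $d^+=d'$. So, for any matrices $Y_d\succeq0$,
$$\begin{aligned}\sum_d\mathbb E|y_d(t+1)|^2_{Y_d}&=\sum_d\mathbb E\Big[|Ay_d(t)+B_Mg_d(t)|^2_{Y_{d^+}}+\sigma^2|B_Mg_d(t)|^2_{Y_0}\Big]\\&\ge\sum_d\mathbb E|y_d(t)|^2_{\mathcal G(Y_{d^+},Y_0)}.\end{aligned} \tag{15}$$
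Equality holds for $g(t)=\sum_dG_dy_d(t)$, where $G_d$ is the minimizing gain in $\mathcal G(Y_{d^+},Y_0)$. With this choice, $y$ and its conditional means depend only on the machine's deliveries. So this choice and the minimizer in (14) are functions of the records.

Put
$$U_t=\mathbb P_i[L>t]\sum_d\mathbb E|y_d(t)|^2_{X^{(K-t)}_{i,t,d}}.$$
Let $c_t$ be $\mathbb P_i[L>t]\,\mathbb E|y(t)|^2$ plus the expectation of (14) on the event $L=t+1$. With the human responding optimally, the total cost is $\sum_{t<K}c_t+U_K$. By (5), (6) and (15),
$$c_t+U_{t+1}\ge U_t, \tag{16}$$
with equality for the minimizing gains. Since $y_D(0)=x(0)$ and the other components vanish at time zero, summing (16) proves (13).

**Step 2: The infinite system.** Both phase chains are aperiodic. By Lemma 1, Theorem 1 and (13), the system is stabilizable exactly when all $X^{(k)}_{i,0,D}$ are bounded in $k$.

The map $\mathcal R$ is monotone, and $X^{(0)}=\mathcal R(0)$. So $X^{(k)}$ increases with $k$, and any solution of $X\succeq\mathcal R(X)$ bounds it. This proves sufficiency.

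Conversely, suppose that the $X^{(k)}_{i,0,D}$ are bounded. Since $\mathcal H(P)\preceq P$, induction shows that $X^{(k)}_{i,t,d}$ and the corresponding $Y^{(k)}_{i,t,d}$ are nonincreasing in $d$. Also $\mathcal G(Y,Y)\succeq\bar p_MA^\top YA$, because $\sigma^2/(1+\sigma^2)=\bar p_M$. Hence
$$X^{(k+1)}_{i,t,D}\succeq\bar p_M\,\bar h_{i,t}\,A^\top X^{(k)}_{i,t+1,D}A.$$
Since $\bar h_{i,t}\ge\bar p_H>0$, induction on $t$ bounds each $X^{(k)}_{i,t,D}$. Taking $g=0$ gives $X^{(k+1)}_{i,t,d}\preceq I+A^\top Y^{(k)}_{i,t,d+1}A$ for $d<D$. Downward induction on $d$ then bounds every entry.

So $X^{(k)}$ converges entrywise. The maps $\mathcal H$ and $\mathcal G$ are continuous at positive definite arguments, so the limit satisfies $X=\mathcal R(X)$.

**Step 3: Truncation.** Multiply the active rows of the human's phase transition matrix by $\bar p_H$, and call the result $\tilde M$. Given $L>t$, the law of the phase is the normalized row of $\tilde M^t$ that corresponds to the start of the cycle. The number $h_{i,t}(e,j)$ is $1-\bar p_H$ times the mass of the active phases with age $e-1$ and lag $j$. Also $\bar h_{i,t}=1-\sum_{e,j}h_{i,t}(e,j)$.

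The matrix $\tilde M$ is primitive. By the Perron–Frobenius theorem, the normalized rows converge geometrically to a positive vector. Each coefficient in (5) therefore vanishes identically or converges geometrically to a positive limit. So $\alpha_l\to1$ geometrically.

Multiplying $A$ by $\sqrt\alpha$ has the same effect on (6) as multiplying all coefficients in (5) by $\alpha$. In case (i), extend the finite solution by $X_{i,t,d}=X_{i,l,d}$ for $t>l$. By monotonicity, it satisfies $X\succeq\mathcal R(X)$.

In case (ii), freeze the coefficients from $t=l$ on and use $A/\sqrt{\alpha_l}$. The iterates of the resulting map are bounded by a solution of $X\succeq\mathcal R(X)$. They are constant in $t\ge l$, so their limit solves the finite system.

Finally, write each minimum in $\mathcal G$ and $\mathcal H$ with its own gain matrix. Each inequality of the finite system takes the form
$$X\succeq I+\sum_k\pi_kG_k^\top X_kG_k.$$
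Here $\pi_k\ge0$, the $X_k$ are members of the family, and the $G_k$ are affine in gains that occur in this inequality only. Multiply on both sides by $Z=X^{-1}$, and take the products of the gains with $Z$ as new variables. A Schur complement gives an LMI in these variables and the inverses. ∎

## Appendix D: Proof of Theorem 3

If $B_a$ is invertible, then $A^{K-1-t}B_aF$ is an arbitrary matrix function of the record. The entries of $\Phi(K)$ can thus be optimized separately. This gives $\beta_K=\|A^K\|_F^2\,b_K$, where $b_K$ is the value for the scalar plant $A=B_a=1$. Put $\Gamma=\lim_Kb_K^{-1/K}$, which is finite because $b_K\ge\prod_ap_a^K$. Then $r=\rho(A)^2/\Gamma$, and Theorem 1 gives the first claim.

For periodic timing, we show that $b_K=1/z_K$. By Lemma 1, we may take the machines' first uplink outcomes to be random. Consider the loops with $0\le t_k<K$. Their link outcomes are independent. Write $j\prec k$ if $t_j<s_k$. This is a partial order. Grouping its chains by their last loop shows that $z_K=\sum_C\prod_{k\in C}\eta_k$, where $C$ runs over all chains, including the empty one.

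We must minimize $\mathbb Ey^2$, where $y=1+\sum_k\xi_ku_k$. Each $u_k$ depends only on link outcomes of loops $j\prec k$, and any function of $(\xi_j)_{j\prec k}$ is allowed. We use a dual variable, in the manner of the variance-optimal measure of [19]. Put
$$\chi_k=\eta_k-\frac{\xi_k}{p_k},\qquad\phi=\sum_C\prod_{k\in C}\chi_k.$$
The $\chi_k$ are independent, with mean zero and variance $\eta_k$. Hence $\mathbb E\phi=1$ and $\mathbb E\phi^2=z_K$.

We claim that $\mathbb E[\phi\,\xi_ku_k]=0$. A chain that contains a loop other than $k$ and its predecessors contributes zero, by independence. The remaining chains come in pairs $C$ and $C\cup\{k\}$. The sum over each pair has the factor $(1+\chi_k)\xi_k$, which is identically zero. Thus $\mathbb E[\phi y]=1$, and the Cauchy–Schwarz inequality gives $\mathbb Ey^2\ge1/z_K$.

For attainment, telescope along each chain:
$$\prod_{k\in C}\chi_k=\prod_{k\in C}\eta_k-\sum_{k\in C}\frac{\xi_k}{p_k}\prod_{j\in C,\,j\prec k}\chi_j\prod_{j\in C,\,j\succ k}\eta_j.$$
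Let $\phi_k^-$ be the sum of $\prod\chi_j$ over chains below $k$. Let $z_k^+$ be the sum of $\prod\eta_j$ over chains above $k$. Summing over $C$ gives $\phi=z_K-\sum_k\xi_k\phi_k^-z_k^+/p_k$. The admissible commands
$$u_k=-\frac{\phi_k^-\,z_k^+}{p_k\,z_K} \tag{17}$$
therefore give $y=\phi/z_K$ and $\mathbb Ey^2=1/z_K$. ∎

## Appendix E: Proof of Proposition 1

Let $\lambda^2<\Gamma$. By Theorem 3 and Appendix C, the scalar plant $A=\lambda$, $B_M=B_H=1$ has a solution $X=\mathcal R(X)$. For this plant $\mathcal H=0$. Run the process $y$ from $y(0)=1$ with the minimizing gains for $X$. Then (16) holds with equality when $X$ replaces the iterates. Summing it gives
$$\mathbb E\Big[\sum_{t<L}y(t)^2+X_{J,0,D}\big(y(L)-\mathbb E_S\,y(L)\big)^2\Big]\le X_{i,0,D}. \tag{18}$$

Let $x_0$ be the state at the start of a cycle. Both agents can compute it from $x(0)$ and their records. Define $\hat x(t)=f^t(\lambda^{-t}y(t)x_0)$, where $f^t$ is the $t$-th iterate of $f$.

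If the machine's command is not delivered, then $y(t+1)=\lambda y(t)$, and so $\hat x(t+1)=f(\hat x(t))$. The machine sends the value that $\hat x(t+1)-f(\hat x(t))$ would take on delivery. The human sends $-f^L(\lambda^{-L}\mathbb E_S[y(L)]\,x_0)$, with the values of $S$ and $L$ that would hold on delivery. The Lipschitz bound gives
$$|x(t)|\le|y(t)|\,|x_0|\quad(t<L),\qquad|x(L)|\le|y(L)-\mathbb E_S\,y(L)|\,|x_0|.$$
By (18), the expected cost of the cycle plus $\mathbb E[X_{J,0,D}|x(L)|^2]$ is at most $X_{i,0,D}|x_0|^2$. Summing over cycles proves the first claim.

For $f(x)=\lambda x$ and $x(0)\neq0$, a finite total cost bounds $V_K$ for the scalar plant. Theorems 1 and 3 then force $\lambda^2<\Gamma$. ∎

## Appendix F: Proof of Proposition 2

Take $A=\lambda>0$, $B_1=B_2=1$ and $p_1=p_2=1/2$. Each period of three slots has loops $1,2,3,4$, with
$$(s_k,t_k)=(0,0),\ (0,1),\ (1,2),\ (2,2).$$
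The first agent owns loops $1$ and $3$, and the second owns loops $2$ and $4$. By (7), each period multiplies $z_t$ by $8$. So the system is stabilizable exactly when $\lambda^6<8$.

Consider the problem of Appendix D over one period. The map from commands to $y$ is injective, because the monomials in the $\xi_j$ produced by different loops are distinct. So the cost is a strictly convex quadratic. By (17), its unique minimizer has
$$u_1=-\tfrac34,\qquad u_2=-\tfrac12,\qquad u_4(\xi_1,\xi_2)=\tfrac14(2\xi_1+2\xi_2-3).$$
If $u_4$ is affine in the normalized state $1+\xi_1u_1+\xi_2u_2$ at time $2$, then
$$\big(u_4(1,0)-u_4(0,0)\big)u_2=\big(u_4(0,1)-u_4(0,0)\big)u_1.$$
This equation defines a closed set that does not contain the minimizer. The least cost $b'$ on this set therefore exceeds $1/8$.

Under a linear policy, let $\Psi_k(t)$ be the coefficient of $w(3k-1)$ in $x(t)$, so that $\Psi_k(3k)=1$. Condition on the seed and on the history up to time $3j$, where $j\ge k$. In the next period, the second agent samples only at times $3j$ and $3j+2$. The coefficient of $w(3k-1)$ in its last command is thus affine in $\Psi_k(3j+2)$. After normalization by powers of $\lambda$, the definition of $b'$ gives
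$$\mathbb E\,\Psi_k(3j+3)^2\ge\lambda^6b'\,\mathbb E\,\Psi_k(3j)^2.$$
Hence $\mathbb E\,x(3j)^2\ge\Sigma\sum_{k=1}^j(\lambda^6b')^{j-k}$. For $1/b'\le\lambda^6<8$, this is unbounded, although the system is stabilizable. ∎

## References

[1] G. Pang, W. Liu, D. Niyato, D. E. Quevedo, B. Vucetic, and Y. Li, "Wireless human-machine collaboration in Industry 5.0," arXiv:2410.14153, 2024.

[2] G. Pang, W. Liu, C. Yue, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Toward wireless human-machine collaboration in the 6G era," arXiv:2602.22662, 2026.

[3] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, 2007.

[4] O. C. Imer, S. Yüksel, and T. Başar, "Optimal control of LTI systems over unreliable communication links," *Automatica*, vol. 42, 2006.

[5] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, 2005.

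[6] C. Tan, L. Li, and H. Zhang, "Stabilization of networked control systems with both network-induced delay and packet dropout," *Automatica*, vol. 59, 2015.

[7] J. Li, J. Lu, and W. Su, "Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback," arXiv:2402.04074, 2024.

[8] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[9] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[10] A. Lamperski, "Stability of asynchronous networked control systems with probabilistic clocks," arXiv:1410.0650, 2014.

[11] Y. Ouyang, S. M. Asghari, and A. Nayyar, "Optimal infinite horizon decentralized networked controllers with unreliable communication," arXiv:1806.06497, 2018.

[12] X. Liang and J. Xu, "Control for networked control systems with remote and local controllers over unreliable communication channel," arXiv:1803.01336, 2018.

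[13] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[14] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[15] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, vol. 58, 2015.

[16] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*. Springer, 1999.

[17] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[18] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[19] M. Schweizer, "Approximation pricing and the variance-optimal martingale measure," *Ann. Probab.*, vol. 24, 1996.
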